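# BAYES MINIMAX ESTIMATORS OF A MULTIVARIATE NORMAL MEAN WHEN THE COVARIANCE MATRIX IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

The mean of a $p$-variate normal vector, $p\ge3$, is estimated under squared error loss. The covariance matrix is completely unknown, and an independent Wishart matrix with $n$ degrees of freedom is observed. For $n\ge p$ it is shown that no spherically symmetric (orthogonally equivariant) proper Bayes estimator is minimax, however large $p$ and $n$ may be. Admissible generalized Bayes minimax estimators do exist for $n\ge p$, and they can retain any given fraction, less than one, of the improvement made by any minimax estimator. For $n\ge7$ an explicit minimax estimator satisfying an oracle inequality of James–Stein type is given.

**1. Introduction and summary.** Let $X$ be $p$-variate normal with mean $\theta$ and nonsingular covariance matrix $D$, both unknown, and assume $p\ge3$. Let $S$ be an independent Wishart matrix with $n$ degrees of freedom and $ES=nD$. The risk of an estimator $\delta(X,S)$ is

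$$R(\delta;\theta,D)=E_{\theta,D}|\delta(X,S)-\theta|^2/\operatorname{tr}D .$$

Since $X$ is minimax with risk 1, an estimator is minimax exactly when its mean squared error never exceeds that of $X$. Call $\delta$ *spherically symmetric* if $\delta(OX,OSO')=O\delta(X,S)$ for every orthogonal matrix $O$. Write $d_L$ for the largest eigenvalue of $D$.

For $D=I_p$ and $p\ge5$, Strawderman [15] found estimators which are both proper Bayes and minimax. Bock [4] showed that for known $D$ there are such estimators of the form $h(X'D^{-1}X)X$ if and only if $\operatorname{tr}D/d_L>p/2+2$. Berger [1] removed the restriction on $D$ by letting $h$ be a matrix, and Strawderman [16] allowed an unknown scale factor.

For completely unknown $D$, Bock [4] proved that no estimator $h(X'S^{-1}X)X$ essentially different from $X$ is minimax. Matrix multipliers again restore minimaxity, as was shown by Berger, Bock, Brown, Casella and Gleser [2], Gleser [9], [10], and Berger and Haff [3]. One would therefore expect a suitable matrix multiplier to be proper Bayes and minimax, at least when $p$ is large and $n$ is so large that $D$ is nearly known. This paper shows that no spherically symmetric estimator, of any form, has both properties. (The generalized Bayes minimax estimators of Lin and Tsai [13] concern the loss $(\delta-\theta)'D^{-1}(\delta-\theta)$, which is a different problem.)

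Section 2 contains the nonexistence theorem, which holds for all $n\ge p$. It extends to priors which are proper for $\theta$ given $D$ but give $D$ the Jeffreys prior. Symmetry of the estimator is not needed if the prior is bounded by a multiple of its rotation average, or if it is proper and gives $\operatorname{tr}D^{-1}$ finite moments of all orders. The last case includes every proper prior with an inverse Wishart marginal. The question is not settled here for the remaining asymmetric priors, nor, apart from the last case, for $n<p$.

In Section 3 it is shown that large improvements and admissibility remain available. For $n\ge7$ and every $p\ge3$, an explicit minimax estimator satisfies

$$E_{\theta,D}|\delta-\theta|^2\le\frac{|\theta|^2\operatorname{tr}D}{|\theta|^2+\operatorname{tr}D}+C_nd_L,\qquad C_n=7+\Big(\frac{6n}{n-6}\Big)^2. \tag{1}$$

The first term is $\min_cE|cX-\theta|^2$, and the second is negligible compared with $\operatorname{tr}D$ when Bock's ratio $\operatorname{tr}D/d_L$ is large. For $n\ge p$, the improvement made by any minimax estimator is nearly matched, at all parameter values, by an admissible generalized Bayes estimator.

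**2. Proper Bayes estimators.** Write $S=YY'$, where $Y=(y,y_2,\dots,y_n)$ has independent $N(0,D)$ columns. The density of $(X,Y)$ is

$$\ell=(2\pi)^{-p(n+1)/2}|D|^{-(n+1)/2}e^{-Q/2},\qquad Q=(x-\theta)'D^{-1}(x-\theta)+\operatorname{tr}D^{-1}YY'.$$

For a nonzero measure $\nu$ on the parameter space put

$$m(x,Y)=\int\ell\,d\nu,\qquad J(x,Y)=\int(x-\theta)\ell\,d\nu,\qquad g=J/m,\qquad\delta_\nu=x-g,$$

provided the integrals converge absolutely. The (generalized) Bayes estimator for a prior $\Pi$ is $\delta_\nu$ with $d\nu=d\Pi/\operatorname{tr}D$. If $\Pi$ is proper, the Bayes risk is at most 1 and the Bayes estimator is unique a.e. If the loss is not divided by $\operatorname{tr}D$, one takes $\nu=\Pi$, and the results below apply equally.

Two elementary facts are used. Since $|x-\theta|^2\le d_LQ$,

$$(1+|x-\theta|)\,|D|^{-1/2}\le(1+Q^{1/2})(1+\operatorname{tr}D^{-1})^{p/2}. \tag{2}$$

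Also $y'\nabla_x\ell=(x-\theta)'\nabla_y\ell$, both sides being $-y'D^{-1}(x-\theta)\ell$. Thus, wherever differentiation under the integral is allowed,

$$y'\nabla_xm=\operatorname{div}_yJ. \tag{3}$$

Equation (3) says that $m$ is an invariant density for the motion $\dot x=y$, $\dot y=-g$, in which the shrinkage acts as a force. The plan is to show that minimaxity makes this force very weak when $S$ is close to rank one. The motion then carries mass so far that the total mass cannot be finite. This is in the spirit of Brown's [6] use of a diffusion to study admissibility.

For a unit vector $v$ and $0\le s<1$, let

$$T_{v,s}=vv'+s(I-vv'),\qquad D_{v,s}=T_{v,s}^2 .$$

The argument is short when the prior gives little weight to nearly singular matrices.

THEOREM 1. *Let $n\ge1$. If $\Pi$ is a proper prior under which $\operatorname{tr}D^{-1}$ has finite moments of all orders, its Bayes estimator is not minimax.*

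PROOF. By (2), the functions $\ell$ and $(x-\theta)\ell$ and their first derivatives in $(x,Y)$ are bounded by a constant times a power of $1+\operatorname{tr}D^{-1}$. Also $1/\operatorname{tr}D\le\operatorname{tr}D^{-1}$. Hence $m$ and $J$ are continuously differentiable, $g$ is continuous, and (3) holds, at all $(x,Y)$ regardless of the rank of $Y$. Moreover $\int m\,dx<\infty$ for every $Y$.

Suppose $\delta_\nu$ is minimax. Apply Lemma 4, Appendix, with $D=D_{v,s}$ and let $s\to0$. By Fatou's lemma,

$$\int E_{\theta,vv'}|g|^2\,\varphi^2\,d\theta\le16\int(v'\nabla\varphi)^2\,d\theta .$$

Stretching $\varphi$ in the direction $v$ sends the right side to zero. By continuity, $g(x,Y)=0$ whenever all columns of $Y$ are multiples of $v$.

Since $v$ is arbitrary, $J$ vanishes at $Y=(y,0,\dots,0)$ for all $x$ and $y$. For such $Y$ with $y\ne0$, equation (3) shows that the positive function $m(\cdot,Y)$ is constant along lines parallel to $y$. It cannot then be integrable. □

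Theorem 1 does not cover priors which put polynomially small mass near the singular matrices. For these the limit $s\to0$ cannot be taken, and a quantitative argument is needed. For the rest of this section assume $n\ge p$ and, for some $k\ge0$,

$$M(t)=\int|D|^{-n/2}\exp(-t\operatorname{tr}D^{-1})\,d\nu=O(t^{-k})\quad\text{as }t\downarrow0. \tag{4}$$

Every proper prior satisfies (4), because $|D|^{-n/2}$ and $1/\operatorname{tr}D$ are bounded by powers of $\operatorname{tr}D^{-1}$. So does $|D|^{-(p+1)/2}dD$ combined with any proper conditional prior for $\theta$, since $M$ is then finite and homogeneous.

Differentiating $\ell$ produces factors bounded by polynomials in $Q$ and $\operatorname{tr}D^{-1}$. So (2) and (4) show that $m$ and $J$ are smooth and satisfy (3) wherever $YY'$ is nonsingular.

Let $\bar\nu$ be the average, under normalized Haar measure $dO$, of the images of $\nu$ under $(\theta,D)\mapsto(O\theta,ODO')$. Assume also that

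$$\delta_\nu\text{ is spherically symmetric,}\quad\text{or}\quad\nu\le C\bar\nu\text{ for some constant }C. \tag{5}$$

In what follows, $c$ and $C$ denote positive constants depending only on $p$, $n$, $\nu$ and any subscripts shown. For $a=(x,Y)$ write $Oa=(Ox,OY)$. The measure $\bar\nu$ satisfies (4), and the functions belonging to it are

$$\bar m(a)=\int m(Oa)\,dO,\qquad\bar J(a)=\int O'J(Oa)\,dO .$$

Define $\gamma(a)^2=\int|g(Oa)|^2dO$. In the first case of (5), $|g(Oa)|=\gamma(a)$. In the second, $m(Oa)\le C\bar m(a)$. In either case

$$|\bar J|\le C\,\bar m\,\gamma. \tag{6}$$

Call $s\in(0,\frac1{10})$ *safe* if $R(\delta_\nu;\theta,D_{v,s})\le1$ for all $\theta$ and all unit vectors $v$. Since $\gamma$ is rotation invariant, $E_{\theta,D_{v,s}}\gamma^2$ depends, for fixed $s$, only on $r=|\theta|$ and the angle $\alpha$ between $\theta$ and $v$. Denote it by $V(r,\alpha)$, and put

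$$f(r)=\Big(\frac1s\int_s^{\pi/2}V(r,\alpha)\,d\alpha\Big)^{1/2}.$$

Lemma 1 shows that $f$ has a small integral, and Lemma 2 that $f$ controls the force pointwise. Together they yield Theorem 2.

LEMMA 1. *If $s$ is safe, then $f\le Cs^{-1/2}$ and $\int_1^Lf(r)\,dr\le Cs^{1/4}\log(2L)$ for all $L\ge1$.*

PROOF. Let $e_1,\dots,e_p$ be the coordinate vectors, take $v=e_1$, and write $\theta=(\theta_1,\theta_\perp)$ and $\rho=|\theta_\perp|$. Apply Lemma 4, Appendix, to each estimator $O'\delta_\nu(OX,OSO')$ and average over $O$. This gives $V\le4p$, which proves the first assertion. It also gives, for $\varphi$ depending only on $\theta_1$ and $\rho$,

$$\int V\varphi^2d\theta\le16\int\big[(\partial\varphi/\partial\theta_1)^2+s^4(\partial\varphi/\partial\rho)^2\big]d\theta .$$

Let $B\ge1$ and $B^*=2Bs^{-3/2}$, and take $\varphi=\rho^{1-p/2}\varphi_1(\theta_1)\varphi_2(\rho)$. Here $\varphi_1$ is 1 on $[-B^*,B^*]$ and vanishes outside $[-2B^*,2B^*]$, while $\varphi_2$ is 1 on $[sB/2,2B]$ and vanishes outside $[sB/4,4B]$. Both are linear in between.

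The volume element is a constant times $\rho^{p-2}d\rho\,d\theta_1$, and $d\rho\,d\theta_1=r\,dr\,d\alpha$. Also $\int(\varphi_2'^{\,2}+\varphi_2^2/\rho^2)\,d\rho\le C/(sB)$. Therefore

$$B\int_B^{2B}\!\!\int_s^{\pi/2}V\,d\alpha\,dr\le C\Big(\frac B{B^*}+\frac{s^4B^*}{sB}\Big)\le Cs^{3/2}.$$

Thus $\int_B^{2B}f^2\le Cs^{1/2}/B$, and the Schwarz inequality gives $\int_B^{2B}f\le Cs^{1/4}$. Now sum over $B=1,2,4,\dots$, up to $L$. □

Let $c_0=1/(10p)$, and set $e_i=0$ for $i>p$. Let $\mathscr A_s$ be the set of $(x,Y)$ such that

$$x_1\ge1+2|x_\perp|,\qquad|y-e_1|\le c_0,\qquad|y_i-se_i|\le c_0s\quad(2\le i\le n).$$

LEMMA 2. *For every $A>0$ there is a constant $C_A$ such that, for all sufficiently small safe $s$,*

$$|\bar J(a)|\le C_A\big[s^{-1/8}f(|x|)\,\bar m(a)+s^A\big]\qquad\text{for all }a=(x,Y)\in\mathscr A_s .$$

PROOF. Fix $a$, and let $v=y/|y|$ and $T=T_{v,s}$. The columns of $T^{-1}Y$ are bounded. The first $p$ of them have determinant $\det(y,y_2/s,\dots,y_p/s)\ge(9/10)^p$. Hence

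$$cI\le T^{-1}YY'T^{-1}\le CI. \tag{7}$$

Put $q=p(n+1)$ and $h=s^{1/(4q)}$. Consider the cell of points $a_u=a+hTu$, where $u$ ranges over the $p\times(n+1)$ matrices with entries in $[-1,1]$. For small $s$, inequality (7) holds throughout the cell, with the same $T$ and adjusted constants.

First, $\gamma$ is bounded on average over the cell. Let $w$ be a unit vector making an angle of at most $2s$ with $v$. Then $\|T_{w,s}^{-1}T\|\le C$ and $|T_{w,s}|=|T|$. So the density $\ell$ with parameters $(x,D_{w,s})$ is at least $c|T|^{-(n+1)}$ on the cell. If $\alpha$ is the angle between $x$ and $w$, it follows that

$$V(|x|,\alpha)\ge c\,h^q\int\gamma(a_u)^2du .$$

The angle $\alpha_0$ between $x$ and $v$ is less than 1. Thus $\alpha$ can be given any value in $[\alpha_0+s,\alpha_0+2s]\subset[s,\pi/2]$. Averaging over this interval and using the Schwarz inequality,

$$\int\gamma(a_u)\,du\le Ch^{-q/2}f(|x|)=Cs^{-1/8}f(|x|). \tag{8}$$

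Next, $\bar m$ and $\bar J$ are shown to vary slowly. Take derivatives with respect to the coordinates $T^{-1}(x,Y)$, with $T$ held fixed. For any $(\theta,D)$ let $P=TD^{-1}T$. On the cell, (7) gives

$$Q\ge c\operatorname{tr}P\ge cs^2\operatorname{tr}D^{-1}.$$

The first derivatives of $Q$ are bounded by $C\|P\|^{1/2}Q^{1/2}\le CQ$, the second by $C\|P\|\le CQ$, and the higher ones vanish. Hence the derivatives of order $N$ of $(x-\theta)\ell$ are bounded by $C_N(1+|x-\theta|)(1+Q)^N\ell$. By (2), on the cell,

$$(1+|x-\theta|)(1+Q)^N\ell\le C_Ns^{-p}|D|^{-n/2}e^{-Q/4}\le C_Ns^{-p}|D|^{-n/2}\exp(-cs^2\operatorname{tr}D^{-1}). \tag{9}$$

By (4), the $\bar\nu$-integral of the last expression is at most $C_Ns^{-p-2k}$.

Put $\epsilon_N=h^Ns^{-p-2k}$. The function $u\mapsto\bar J(a_u)$ is then within $C_N\epsilon_N$ of its Taylor polynomial of degree $N-1$. All norms on the space of such polynomials are equivalent, so

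$$|\bar J(a)|\le C_N\int|\bar J(a_u)|\,du+C_N\epsilon_N. \tag{10}$$

Since the first derivatives of $\log Q$ are bounded, $Q(a)\le(1+Ch)Q(a_u)$. If $Q(a_u)\le1/h$, this gives $\ell(a_u)\le C\ell(a)$. Otherwise $\ell(a_u)\le h^NQ(a_u)^N\ell(a_u)$. Integrating and using (9),

$$\bar m(a_u)\le C\bar m(a)+C_N\epsilon_N. \tag{11}$$

Combining (6), (8), (10) and (11),

$$|\bar J(a)|\le C_N\big(\bar m(a)+\epsilon_N\big)s^{-1/8}f(|x|)+C_N\epsilon_N .$$

Since $f\le Cs^{-1/2}$, it suffices to choose $N$ with $N/(4q)\ge A+p+2k+1$. □

THEOREM 2. *Let $n\ge p\ge3$, and let $\nu$ satisfy (4) and (5). Then for every sufficiently small $s>0$ there are a vector $\theta$ and a unit vector $v$ with $R(\delta_\nu;\theta,D_{v,s})>1$. In particular, no spherically symmetric proper Bayes estimator is minimax.*

PROOF. Suppose there are arbitrarily small safe $s$. Fix $K=pn+2k$ and $A=Kp+pn$, and let $C_A$ be the constant of Lemma 2. For safe $s$ put $L=s^{-K}$ and

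$$U(r)=2C_As^{-1/8}\int_1^{\max(r,1)}f .$$

By Lemma 1, $U$ is Lipschitz and $U(2L)=O(s^{1/8}\log(1/s))$. Take $s$ so small that $U(2L)\le c_0/2$. Define $F(x,y)=\zeta(x)\psi(x)\chi(x,y)$, where

$$\zeta=\min\{1,(x_1-2|x_\perp|-1)_+\},\qquad\psi=(1-x_1/L)_+,\qquad\chi=\big(c_0/2+U(|x|)-|y-e_1|\big)_+ .$$

Let $y_2,\dots,y_n$ range over the balls in the definition of $\mathscr A_s$. The function $F$ is Lipschitz, and on its support $|x|\le2L$ and $(x,Y)\in\mathscr A_s$. Multiply (3), written for $\bar\nu$, by $F$. Integrate by parts in $(x,y)$, and then integrate over $y_2,\dots,y_n$. The result is

$$0=\int\bar m\,\psi\chi\,y'\nabla\zeta+\int\bar m\,\zeta\chi\,y'\nabla\psi+\int\zeta\psi\,\big(\bar m\,y'\nabla_x\chi-\bar J'\nabla_y\chi\big). \tag{12}$$

Each term will be bounded below.

In the first term, $y'\nabla\zeta\ge\frac12$ where $1<x_1-2|x_\perp|<2$, and $\nabla\zeta=0$ a.e. elsewhere. The function $\bar m$ is positive and, by Fatou's lemma, lower semicontinuous on the whole sample space, the value $+\infty$ being allowed. So it has a positive lower bound on each bounded set. Keep only the points with $|x|\le3$ and $|y-e_1|\le c_0/4$. The range of $(y_2,\dots,y_n)$ has volume $cs^{p(n-1)}$, so the first term is at least $cs^{p(n-1)}$.

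In the second term, $y'\nabla\psi\ge-2/L$. By (7), $YY'\ge cs^2I$, so $\int\bar m\,dx\le CM(cs^2)\le Cs^{-2k}$. The second term is therefore at least $-Cs^{K-2k}=-Cs^{pn}$.

In the third term, the integrand vanishes a.e. where $F=0$. Where $F>0$ one has $y'x/|x|\ge\frac12$. Hence, a.e. there,

$$y'\nabla_x\chi\ge C_As^{-1/8}f(|x|),\qquad|\nabla_y\chi|=1 .$$

By Lemma 2 the integrand is at least $-C_As^A$. The region has volume at most $CL^p$, so the third term is at least $-CC_As^{A-Kp}=-CC_As^{pn}$.

Thus (12) gives $cs^{p(n-1)}\le C(1+C_A)s^{pn}$, which is false for small $s$. The last assertion of the theorem follows because every proper prior satisfies (4). □

If $\delta_\nu$ is spherically symmetric, $v$ may be chosen at will. With $v=p^{-1/2}(1,\dots,1)'$, the failure occurs for coordinates having equal variances and a common correlation close to one.

**3. Admissible minimax estimators.** Define the improvement made by $\delta$ to be

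$$\Gamma(\delta;\theta,D)=\operatorname{tr}D-E_{\theta,D}|\delta-\theta|^2 .$$

Let $t=\operatorname{tr}S$. Let $z=z_1\ge\dots\ge z_p$ be the eigenvalues of $S/t$, and let $P_1$ be the projection on the leading eigenvector. Put $r(z)=\min\{1,(\frac32-3z)_+^3\}$ and

$$\delta_1(X,S)=X-\frac t{n|X|^2}\Big\{rI+\frac2n\Big[(r-zr')\frac St+zr'P_1\Big]\Big\}X,$$

where $r$ and its derivative $r'$ are evaluated at $z$. The number $1/z$ is the sample version of $\operatorname{tr}D/d_L$. If it is at most 2, then $\delta_1=X$. If it exceeds 6, then

$$\delta_1=X-\frac{(t/n)X+2SX/n^2}{|X|^2}.$$

THEOREM 3. *Let $n\ge7$ and $p\ge3$. Then $R(\delta_1;\theta,D)<1$ for all $(\theta,D)$, and $\delta_1$ satisfies (1).*

PROOF. Apply Lemma 5, Appendix, with $b_i=n^{-2}t\,r(z)\,y_i$, where $y_1=y$. The gradient of $t\,r(z)$ with respect to $y_i$ is $2[(r-zr')I+r'P_1]y_i$ a.e. So the estimator of that lemma is $\delta_1$, and

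$$\Gamma(\delta_1;\theta,D)=E\Big[\frac{t^2}{n^2|X|^2}\sum_{j=1}^pu_j^2G_j\Big].$$

Here $u_1,\dots,u_p$ are the coordinates of $u=X/|X|$ in an eigenbasis of $S$, and

$$G_j=2r(1-2z_j)-\beta_j^2,\qquad\beta_j=r+\frac{2z_j}n\big(r-zr'+r'1_{\{j=1\}}\big).$$

If $z>\frac12$, then $G_j=0$. If $z<\frac16$, then

$$G_j=1-z_j\big(4+4/n+4z_j/n^2\big)\ge1-5z_j>0 .$$

If $\frac16<z<\frac12$, put $w=1-2z$, so that $r=\frac{27}8w^3$ and $r'=-6r/w$. Then

$$\beta_j=\frac rw\Big[w+\frac{2z_j}n\big(1+4z-6\cdot1_{\{j=1\}}\big)\Big].$$

The bracket is at least $-3/n$. It is at most $1-2z+2z(1+4z)/n$, a convex function of $z$ whose endpoint values $\frac23+\frac5{9n}$ and $\frac3n$ are below $\frac34$. Hence $\beta_j^2\le\frac{243}{128}rw<2rw$, and $G_j>0$. The event $z<\frac12$ has positive probability, so $\Gamma>0$.

In all three cases $G_j\ge1-5z_j-1_{\{z>1/6\}}$. Therefore

$$\Gamma\ge E\Big[\frac{t^2-5t\,u'Su-t^21_{\{z>1/6\}}}{n^2|X|^2}\Big]. \tag{13}$$

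Let $\tau=\operatorname{tr}D$. For a fixed unit vector $u$, the Wishart moment formulas give

$$Et^2=n^2\tau^2+2n\operatorname{tr}D^2,\qquad E\operatorname{tr}S^2=n(n+1)\operatorname{tr}D^2+n\tau^2,$$

$$E[t\,u'Su]=n^2\tau\,u'Du+2n\,u'D^2u\le(n^2+2n)\tau d_L .$$

The $n$ eigenvalues of $Y'Y$ have mean $t/n$, and the largest is $tz$. Hence

$$E[t^2(z-1/n)^2]\le\frac{n-1}nE[\operatorname{tr}S^2-t^2/n]\le n^2\operatorname{tr}D^2\le n^2\tau d_L .$$

It follows that $E[t^21_{\{z>1/6\}}]\le n^2\tau d_L(\frac16-\frac1n)^{-2}$. Since $X$ and $S$ are independent, (13) gives $\Gamma\ge\tau(\tau-C_nd_L)E|X|^{-2}$.

If $\tau\le C_nd_L$, then (1) follows from $\Gamma\ge0$. Otherwise it follows from Jensen's inequality, $E|X|^{-2}\ge(|\theta|^2+\tau)^{-1}$. □

Theorem 3 allows $p>n$. Estimators approaching the best linear shrinkage asymptotically were given by Wang, Tong, Cao and Miao [17] and by Bodnar, Okhrin and Parolya [5]. Chételat and Wells [7] studied domination for $p>n$ under the loss weighted by $D^{-1}$. The feature of $\delta_1$ is that, under squared error loss, both domination and (1) hold exactly for every $D$.

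The next lemma gives an improvement which does not decay too quickly as $D$ degenerates. The estimator is of the kind constructed by Gleser [10]. Let $d_{\min}$ be the smallest eigenvalue of $D$.

LEMMA 3. *If $n\ge p\ge3$, there are an estimator $\delta_0$ and a constant $c=c(n,p)>0$ such that*

$$\Gamma(\delta_0;\theta,D)\ge W(\theta,D):=\frac{c\,d_{\min}^2}{|\theta|^2+\operatorname{tr}D}.$$

PROOF. Let $H=1/\operatorname{tr}S^{-1}$ and $\lambda=(p-2)/(n+2)^2$. Put $b_i=\lambda H^2S^{-1}y_i$, with $b_i=0$ for singular $S$. Since $\|HS^{-1}\|\le1$ and $|S^{-1/2}y_i|\le1$, one has $b_i=O(H^{3/2})$, with derivatives $O(H)$. So Lemma 5, Appendix, applies. Direct differentiation gives

$$g=\lambda\big[(n-p-1)H^2S^{-1}+4H^3S^{-2}\big]\frac x{|x|^2},\qquad\sum_iy_i'\nabla_xF_i=\frac{\lambda(p-2)H^2}{|x|^2}.$$

Since $|g|\le\lambda(n+2)H/|x|$, the improvement made by $\delta_0=X-g$ is at least $\lambda(p-2)\,EH^2\,E|X|^{-2}$. Now $H\ge d_{\min}/\operatorname{tr}(DS^{-1})$, and the distribution of $\operatorname{tr}(DS^{-1})$ does not depend on $D$. Jensen's inequality for $E|X|^{-2}$ completes the proof. □

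THEOREM 4. *Let $n\ge p\ge3$, let $\delta$ be minimax, and let $0<\eta<1$. There is an admissible generalized Bayes estimator $\delta^*$ such that*

$$\Gamma(\delta^*;\theta,D)>(1-\eta)\,\Gamma(\delta;\theta,D)\qquad\text{for all }(\theta,D).$$

*In particular $\delta^*$ is minimax. If $\delta$ is spherically symmetric, $\delta^*$ may be taken spherically symmetric.*

PROOF. The estimator will be a restricted Bayes solution of the type introduced by Hodges and Lehmann [12]. Write $\omega=(\theta,D)$ and $\omega_0=(0,I)$. Let $\mathscr H$ be the separable Hilbert space of estimators $\xi$ with $\|\xi\|^2=E_{\omega_0}|\xi|^2<\infty$. Put

$$\Lambda(\omega)=(1-\eta)\Gamma(\delta;\omega)+\tfrac12\eta W(\omega),\qquad\mathscr C_\omega=\{\xi\in\mathscr H:\Gamma(\xi;\omega)\ge\Lambda(\omega)\}.$$

Each $\mathscr C_\omega$ is convex. It is closed by Fatou's lemma, since the sampling distributions are mutually absolutely continuous. By convexity of the loss, $\xi_0=(1-\eta)\delta+\eta\delta_0$ satisfies

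$$\Gamma(\xi_0;\omega)\ge\Lambda(\omega)+\tfrac12\eta W(\omega)\quad\text{for all }\omega. \tag{14}$$

So $\mathscr C=\bigcap_\omega\mathscr C_\omega$ is nonempty and has a unique element $\delta^*$ of least norm. An estimator at least as good as $\delta^*$ belongs to $\mathscr C$ and has no larger norm, so it equals $\delta^*$ a.e. Thus $\delta^*$ is admissible. If $\delta$ is spherically symmetric, rotations preserve both $\mathscr C$ and the norm, and hence fix $\delta^*$.

It remains to find a prior. By separability, $\mathscr C=\bigcap_{i\ge1}\mathscr C_{\omega_i}$ for some sequence $\omega_1,\omega_2,\dots$. Let $\xi_j$ be the element of least norm in $\bigcap_{i=1}^j\mathscr C_{\omega_i}$. The parallelogram law gives $\xi_j\to\delta^*$ in $\mathscr H$.

By (14), the $j$ convex constraints hold strictly at $\xi_0$. The Lagrange multiplier theorem ([14], Section 8.3) therefore provides a measure $\mu_j\ge0$ on $\{\omega_1,\dots,\omega_j\}$ with the following property. Among estimators with finite risk at $\omega_0,\dots,\omega_j$, the functional

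$$\|\xi\|^2+\int\big[\Lambda(\omega)-\Gamma(\xi;\omega)\big]\,d\mu_j$$

is minimized by $\xi_j$, and its minimum is $\|\xi_j\|^2$. Hence $\xi_j=\delta_{\nu_j}$ a.e., where $\nu_j$ is $\mu_j$ plus a unit mass at $\omega_0$. Evaluating the functional at $\xi_0$ and using (14) gives $\int W\,d\mu_j\le2p/\eta$. Along a subsequence, then, $W\mu_j$ converges vaguely to a finite measure, which may be written $W\mu$.

Fix $x$ and a nonsingular $S$. Then $|\theta|\le|x|+(d_LQ)^{1/2}$, and $1/d_{\min}$ is at most a constant times $Q$. These bounds give

$$(1+|\theta|)\,\ell/W\le C(x,S)\,(1+d_L)^{(2-n)/2}e^{-Q/4},$$

with $C(x,S)$ locally bounded. Sets on which both $d_L$ and $Q$ are bounded are relatively compact in the parameter space. Since $n\ge3$, the continuous functions $\ell/W$ and $\theta\ell/W$ therefore vanish at infinity.

It follows that along the subsequence $\delta_{\nu_j}(x,S)\to\delta_\nu(x,S)$, where $\nu$ is $\mu$ plus a unit mass at $\omega_0$. Thus $\delta^*$ is equal a.e. to the continuous function $\delta_\nu$, which is generalized Bayes for the prior $\operatorname{tr}D\,d\nu$. □

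COROLLARY. *If $p\ge3$ and $n\ge\max(p,7)$, there is an admissible, minimax, spherically symmetric generalized Bayes estimator which satisfies (1) with $C_n+1$ in place of $C_n$. It is not Bayes for any proper prior.*

PROOF. Apply Theorem 4 with $\delta=\delta_1$ and $\eta=1/p$, noting that $\Gamma(\delta_1;\theta,D)/p\le d_L$. The last assertion follows from Theorem 2. □

## APPENDIX

Both lemmas rest on integration by parts. Lemma 4 is an information inequality of van Trees type; compare Gill and Levit [8]. Lemma 5 is a form of Gleser's [10] seed function identity, which is related to the Wishart identity of Haff [11]. It is written here so that $S$ need not be invertible.

LEMMA 4. *Fix $D$, and suppose $R(X-g;\theta,D)\le1$ for all $\theta$. Then $E_{\theta,D}|g|^2\le4\operatorname{tr}D$, and for every Lipschitz function $\varphi$ with compact support,*

$$\int E_{\theta,D}|g|^2\,\varphi(\theta)^2\,d\theta\le16\int|D\nabla\varphi|^2\,d\theta .$$

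PROOF. The first bound is the triangle inequality. The hypothesis then reads $E|g|^2\le2E[(X-\theta)'g]$. Since $(x-\theta)\ell=D\nabla_\theta\ell$,

$$\int\varphi^2(x-\theta)\ell\,d\theta=-2\int\varphi\,(D\nabla\varphi)\,\ell\,d\theta .$$

Let $\mathscr I$ be the left side of the asserted inequality. By Fubini's theorem and the Schwarz inequality,

$$\mathscr I\le4\int|\varphi|\,|D\nabla\varphi|\,E_{\theta,D}|g|\,d\theta\le4\mathscr I^{1/2}\Big(\int|D\nabla\varphi|^2d\theta\Big)^{1/2}.\qquad\square$$

LEMMA 5. *Let $p\ge3$ and $Y=(y_1,\dots,y_n)$. Let $b_1(Y),\dots,b_n(Y)$ be locally Lipschitz $p$-vectors which, with their first derivatives, have polynomial growth. Put $F_i=x'b_i/|x|^2$ and $g=\sum_i\nabla_{y_i}F_i$. Then*

$$\Gamma(X-g;\theta,D)=E_{\theta,D}\Big[2\sum_iy_i'\nabla_xF_i-|g|^2\Big].$$

PROOF. Since $p\ge3$, $F_i$ is weakly differentiable and all the expectations are finite. Integrating by parts first in $y_i$ and then in $x$,

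$$E[(X-\theta)'\nabla_{y_i}F_i]=E[F_i\,(X-\theta)'D^{-1}y_i]=E[y_i'\nabla_xF_i].$$

Sum over $i$ and use $\Gamma=E[2(X-\theta)'g-|g|^2]$. □
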